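# Sparse Total Least-Squares with Gaussian Data: Global Optimality and Exact Performance in the Population Basin

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse total least-squares (S-TLS) fits under-determined linear models in which both the data vector and the regression matrix are perturbed. The criterion is nonconvex. Its original global solver relies on branch-and-bound, while its fast solver guarantees only stationarity. This paper studies S-TLS over any polytope containing the true vector, such as an $\ell_1$ ball. The regressors are Gaussian with arbitrary nonsingular covariance, the perturbations are white Gaussian, and the signal norm and signal-to-noise ratio (SNR) are bounded.

The population basin is the region around the true vector where the expected cost is below the second-smallest eigenvalue of the data covariance. With probability exponentially close to one, every stationary point that lies a fixed margin inside this basin, and has cost bounded away from zero, is the unique minimizer over the feasible part of an explicit half-space. Under one more inequality, automatic for white regressors, it is the unique global minimizer. No relation among dimension, sparsity, and sample size is assumed. In this regime a convex program gives the asymptotically exact cost and error.

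Above an explicit sample size, Lasso-initialized alternating descent converges to the exact global optimum. For an exactly tuned $\ell_1$ ball, this size approaches the noiseless compressive sampling threshold as the SNR grows. In the proportional regime, any fixed accuracy takes a number of iterations independent of the dimensions.

## I. INTRODUCTION

Zhu, Leus, and Giannakis [1] introduced S-TLS to recover a sparse vector when the sensing matrix is itself uncertain. With a quadratic constraint, total least-squares can be solved globally and efficiently [2]. For the $\ell_1$ constraint, [1] offers a branch-and-bound scheme without a polynomial complexity guarantee, and an alternating descent scheme that reaches a stationary point. The two attained comparable costs in a small simulation. Whether the fast scheme finds the global optimum was left unresolved, and performance analysis was listed as future work.

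Later work on sparse errors-in-variables (EIV) regression [3]–[5] obtained order-optimal error rates when the perturbation covariance is known or estimable. Under restricted strong convexity, stationary points of the corrected Lasso lie within the statistical error of the truth [6], and further conditions on support recovery make them unique [7]. These results require the sample size to exceed $k\log n$ by a sufficiently large factor, for $k$ nonzero entries among $n$.

Exact analysis is available for convex programs through Gordon's inequality [8], [9], including the Lasso with correlated regressors [10]. Without convexity, that inequality gives only a lower bound on the cost. Montanari and Richard [11] matched the corresponding bound by message passing for nonnegative principal component analysis in isotropic noise. Another approach counts stationary points by the Kac–Rice formula [12]. The closest work of this kind [13], [14] treats smooth losses with isotropic regressors in the proportional regime. In nonsmooth problems, a benign population landscape need not carry over to the sample [15].

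The present paper shows that it does carry over for S-TLS with Gaussian data, for arbitrary covariance and any polytope containing the true vector. The main device attaches to each stationary point an effective noise vector, for which that point nearly solves a convex program. Summed over all faces of the polytope, the intensity of these vectors is dominated by a single Gaussian law, up to subexponential factors. Neither the number of faces nor the dimension enters the bounds.

Section II states the model, and Section III establishes the Gaussian domination. Section IV proves global optimality in the basin (Proposition 1) and the exact performance formula (Proposition 2). Section V derives explicit sample sizes and guarantees for alternating descent (Propositions 3–5). Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb S$ is the unit sphere of $\mathbb R^{n+1}$, and $K^*:=\{\nu:\nu^Tz\ge0\ \forall z\in K\}$. Positive constants $c,C$ depend only on a margin $\varepsilon\in(0,1)$ and the bound $\Lambda$ below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cm}$. In such exponential bounds the constants may also depend on a stated accuracy $\eta$. Since $C$ can be enlarged, $m$ is assumed large throughout.

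## II. PRELIMINARIES AND PROBLEM STATEMENT

Consider the EIV model $y=A_ox_o-e_y$, $A=A_o-E_A$, with $A$ of size $m\times n$. Given a deterministic polytope $\mathcal X$, the constrained S-TLS problem is

$$\min_{x\in\mathcal X}f(x),\qquad f(x):=\frac{\|y-Ax\|^2}{m\sigma^2(1+\|x\|^2)}.\tag{1}$$

For $\mathcal X=\{\|x\|_1\le\mu\}$ this is [1, Eq. (10)]. The factor $m\sigma^2$ is only a normalization, so solvers need not know $\sigma$. A point $x\in\mathcal X$ is *stationary* if $\nabla f(x)^T(x'-x)\ge0$ for all $x'\in\mathcal X$.

**(as1)** *The vector $x_o\in\mathcal X$ is deterministic. The rows of $A_o$ are i.i.d. $\mathcal N(0,R)$ with $R\succ0$. The entries of $[E_A\ e_y]$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of $A_o$.*

The rows of $B:=[A,\,-y]/(\sigma\sqrt m)$ are then i.i.d. $\mathcal N(0,\Sigma/m)$, where

$$\Sigma:=I+Q,\qquad Q:=\sigma^{-2}[I,\,-x_o]^TR\,[I,\,-x_o].$$

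**(as2)** *$\|\Sigma\|\le\Lambda$ and $\|x_o\|\le\Lambda$.*

Let $z(x):=(x,1)/\sqrt{1+\|x\|^2}$, $z_o:=z(x_o)$, and $P:=I-z_oz_o^T$. Let $K$ be the cone generated by $z(\mathcal X)$. Then $f(x)=\|Bz(x)\|^2$, and

$$\bar f(x):=\mathbb Ef(x)=z(x)^T\Sigma z(x)=1+\frac{(x-x_o)^TR(x-x_o)}{\sigma^2(1+\|x\|^2)}.\tag{2}$$

The smallest eigenvalue of $\Sigma$ is $1$, with eigenvector $z_o$. By interlacing, the next one obeys $\lambda_2\ge1+\kappa$, where $\kappa:=\lambda_{\min}(R)/\sigma^2$ is the SNR.

**Definition 1.** *The population basin with margin $\varepsilon$ is*
$$\mathcal B_\varepsilon:=\{x:\ 1+x^Tx_o>0,\ \ \bar f(x)\le(1-\varepsilon)\lambda_2\}.$$

This region is large. For white $R$ and $n\ge2$, it fills the half-space $\|x-x_o\|^2<1+\|x\|^2$ as $\varepsilon\to0$. For the covariance in assumption (as1b) of [1], it fills the half-space $1+x^Tx_o>0$.

Two standard tools will be used. First, if $\phi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{j(\phi-\mathbb E\phi)}\le j^2L^2/2$ for real $j$. Second, let $G,g_1,g_2$ be an independent standard Gaussian matrix and vectors. For compact $\mathcal Z$, continuous $\phi$, and real $\ell$, Gordon's inequality [8], [9] states that

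$$\mathbb P\Big[\min_{w\in\mathcal Z}\|Gw\|+\phi(w)<\ell\Big]\le2\,\mathbb P\Big[\min_{w\in\mathcal Z}\|g_1\|\|w\|+g_2^Tw+\phi(w)\le\ell\Big].\tag{3}$$

Throughout, $g\sim\mathcal N(0,\Sigma/m)$, and $\psi$ denotes its density.

## III. GAUSSIAN DOMINATION OF STATIONARY POINTS

### A. Counting Formula

For $z\in\mathbb S$ write

$$\alpha:=z_o^Tz,\quad t:=z^T\Sigma z,\quad\tau:=\sqrt t,\quad s:=\|Bz\|,\quad\theta:=s/\tau.$$

If $s>0$, let $u:=Bz/s$ and $\nu:=B^Tu-sz$, so that $\nu\perp z$. A point $z\in K\cap\mathbb S$ is then stationary exactly when $\nu\in K^*$.

Call $(z,s)$ *admissible* if $\alpha>0$, $t\le(1-\varepsilon)\lambda_2$, and $\sqrt\varepsilon\le s\le2/\sqrt\varepsilon$. Since

$$t\ge1+(\lambda_2-1)(1-\alpha^2),\tag{4}$$

the first two conditions give $\alpha\ge\sqrt\varepsilon$. At a stationary point, $\nu^Tz_o\ge0$ implies $s\alpha\le\|Bz_o\|$, and $\|Bz_o\|\le2$ w.o.p. Hence, w.o.p., all stationary points in $\mathcal B_\varepsilon$ with $f\ge\varepsilon$ are admissible.

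Let $\mathcal F$ be a nonzero face of $K$, with span $\mathcal L$ of dimension $p+1$. Put $\Omega_{\mathcal F}:=\mathcal F+(K^*\cap\mathcal L^\perp)$. Every $v\notin\mathcal L^\perp$ has a unique form $v=sz+\nu$ with $s>0$, $z\in\mathcal L\cap\mathbb S$, and $\nu\in\mathcal L^\perp$. In these coordinates $dv=s^p\,dz\,ds\,d\nu$.

Let $T:=\mathcal L\cap z^\perp$, and let $\Gamma$ be the compression of $\Sigma-\Sigma zz^T\Sigma/t$ to $T$. For admissible points, its eigenvalues $\gamma_1\le\dots\le\gamma_p\le\Lambda$ satisfy

$$\gamma_1\ge\lambda_2/t\ge1+\varepsilon,\qquad\gamma_k\ge\lambda_2\quad(k\ge2).\tag{5}$$

Indeed, on $z^\perp$ the matrix $\Sigma-\Sigma zz^T\Sigma/t$ is the inverse of the compression of $\Sigma^{-1}$. Also $\Sigma^{-1}\preceq\lambda_2^{-1}I+(1-\lambda_2^{-1})z_oz_o^T$. Thus (5) follows from (4) and interlacing.

Let $N:=m-1$, let $X$ be $N\times p$ with i.i.d. rows $\mathcal N(0,\Gamma/m)$, and define

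$$H:=\begin{bmatrix}-sI_N&X\\X^T&-sI_p\end{bmatrix},\qquad b_m(t):=|\mathbb S^{m-1}|\Big(\frac m{2\pi t}\Big)^{N/2}\le\sqrt2\,e^{m/2}\tau^{-N}.$$

The last inequality is Stirling's bound.

**Lemma 1:** *Let $\Psi\ge0$ be a Borel function of the face, the vector $v=B^Tu$, and the singular values of the block of $B$ mapping $T$ to $u^\perp$. Summing over stationary points with $s>0$,*

$$\mathbb E\sum\Psi=\sum_{\mathcal F}\int_{\Omega_{\mathcal F}}s^{-p}\,\psi(v)\,b_m(t)\,\mathbb E\big[|\det H|\,\Psi(\mathcal F,v,X)\big]\,dv.$$

*Proof:* Stationary points in $\operatorname{relint}\mathcal F$ correspond to critical points of the Gaussian field $u^TBz$ on $\mathbb S^{m-1}\times(\operatorname{relint}\mathcal F\cap\mathbb S)$ that have positive value and $B^Tu\in\Omega_{\mathcal F}$. The gradient consists of $(I-uu^T)Bz$ and the $T$-component of $B^Tu$. The former is $\mathcal N(0,(t/m)I_N)$. The vector $B^Tu$ has density $\psi$ and is independent of $(I-uu^T)B$. Given $(I-uu^T)Bz=0$, the block in question has the law of $X$, and the Hessian is $H$. Apply the weighted Kac–Rice formula [16, Thms. 6.2 and 6.4, Prop. 6.5], extended to Borel weights by a monotone class argument, and integrate over $u$. ∎

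### B. Bounding the Determinant

Set $\bar\gamma_k:=\max(\gamma_k,\lambda_2)$. For admissible $(z,s)$ and $a\ge s/t$, define

$$M(a):=m\Big(as-\frac{a^2t}2\Big)+\sum_{k=1}^p\log(a\bar\gamma_k-s).$$

Let $a_*$ maximize $M$ over $[s/t,\,1+4/\sqrt\varepsilon]$, and put $\Delta:=|a_*\tau-1|$.

**Lemma 2:** *There is $c_0>0$ such that, for every sufficiently small fixed $\xi>0$,*

$$W_\xi:=b_m(t)\big(\mathbb E|\det(H-i\xi I)|^2\big)^{1/2}\le\exp\{M(a_*)-c_0m\Delta^3+C\xi m+o(m)\},$$

*uniformly over $n$, faces, and admissible points. If $\Delta\le1/2$, then $M'(a_*)=0$ and $p\le3m$.*

*Proof:* The first step combines concentration of log-determinants, as in [17], with real-rootedness of expected characteristic polynomials, as in [18].

*Step 1.* For $\omega\in\mathbb C\setminus(-\infty,0]$, let $\ell(\omega):=\operatorname{tr}\log(\omega I+XX^T)$. Its real part is a sum of $N$ Lipschitz functions of singular values of $X$. It is therefore $O(1)$-Lipschitz in the underlying standard Gaussian matrix, locally uniformly in $\omega$. Hence

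$$\log\mathbb Ee^{j\operatorname{Re}\ell(\omega)}=j\,\mathbb E\operatorname{Re}\ell(\omega)+O(1),\qquad j=1,2.\tag{6}$$

With $e_k$ the elementary symmetric polynomials, the Cauchy–Binet formula gives

$$q(\omega):=\mathbb E\det(\omega I+XX^T)=\sum_{k=0}^N\frac{N!\,e_k(\gamma)}{(N-k)!\,m^k}\,\omega^{N-k}=\prod_{k=1}^p\Big(1+\frac{\gamma_k}m\frac d{d\omega}\Big)\omega^N.$$

Each factor preserves real-rootedness, so the roots of $q$ are real and nonpositive. Thus $(\mathbb E\ell-\log q)/m$ is analytic on the slit plane, with derivative bounded by $2/\operatorname{dist}(\omega,(-\infty,0])$. By (6) it is $O(1/m)$ on $[1,2]$. Montel's theorem and the identity theorem show that it tends to zero locally uniformly, along any sequence of $(p,\Gamma)$.

Now take $\omega=-(s+i\xi)^2$. Then

$$|\det(H-i\xi I)|=|s+i\xi|^{N-p}\,|\omega|^{p-N}e^{\operatorname{Re}\ell(\omega)}.$$

By (6), its $L^2$ norm is at most $e^{o(m)}|s+i\xi|^{N-p}|\omega^{p-N}q(\omega)|$. Comparing coefficients,

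$$\omega^{p-N}q(\omega)=\frac{N!}{m^N}\,\frac1{2\pi i}\oint e^{mw}w^{-N-1}\prod_{k=1}^p(w\gamma_k+\omega)\,dw.$$

Integrate over $w=\theta\chi$ with $|\chi|=1$, and use $N!/m^N=e^{-m+o(m)}$. This yields

$$W_\xi\le e^{C\xi m+o(m)}\max_{|\chi|=1}e^{m(\theta\operatorname{Re}\chi-1/2)}\prod_{k=1}^p\Big(\frac{|\chi\gamma_k-\theta t|}\tau+C\xi\Big).\tag{7}$$

*Step 2.* Fix $\chi$, and let $\zeta:=|\chi-\theta|$, $a:=(\theta+\zeta)/\tau$, and $d_1:=a\tau-1\in[0,2\zeta]$. Then $a$ lies in the interval defining $a_*$, and

$$\theta\operatorname{Re}\chi-\tfrac12=\tfrac12(\theta^2-\zeta^2)=as-\tfrac12a^2t.$$

The basin condition gives $\bar\gamma_k-t\ge\varepsilon$. Therefore

$$|\chi\bar\gamma_k-\theta t|\le(\bar\gamma_k-t)+\zeta t=\tau(a\bar\gamma_k-s)-d_1(\bar\gamma_k-t)\le e^{-cd_1}\tau(a\bar\gamma_k-s).$$

The middle expression is at least $\varepsilon$. So the terms $C\xi$ in (7) cost a factor $e^{C\xi p}$, and replacing $\gamma_1$ by $\bar\gamma_1$ costs a constant. Moreover, $M''\le-c(m+p)$ on the interval. With $d_2:=|a-a_*|\tau$ and $\chi$ the maximizer in (7),

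$$\log W_\xi\le M(a_*)-c\big[pd_1+(m+p)d_2^2\big]+C\xi(m+p)+o(m).\tag{8}$$

*Step 3.* Since $M'(s/t)\ge0$, one has $M'(a_*)\ge0$, that is,

$$m(a_*t-s)\le\sum_k\frac{\bar\gamma_k}{a_*\bar\gamma_k-s}.\tag{9}$$

Each summand is at most $t/(a_*t-s)$, so $(a_*\tau-\theta)^2\le p/m$. Consequently $d_1^2\le4\zeta^2\le8d_2^2+8p/m$. As $d_1,d_2$ are bounded and $\Delta\le d_1+d_2$, the bracket in (8) is at least $c(m+p)\Delta^3$.

If $\Delta>1/2$, half of this gain absorbs $C\xi p$. If $\Delta\le1/2$, then $a_*$ is not the right endpoint, so (9) is an equality. Each summand is at least $1/a_*$, whence $p\le ma_*^2t\le3m$. ∎

### C. Summing over Faces

On admissible $v$ define

$$\pi_{\mathcal F}(v):=s^{-p}\psi(v)\,e^{M(a_*)-c_0m\Delta^3},\qquad h:=v-\Sigma z/\tau.$$

The vector $h$ is the effective noise. Let $\Pi$ be the measure on pairs $(\mathcal F,v)$ with density $\pi_{\mathcal F}$ on the admissible part of $\Omega_{\mathcal F}$.

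Note that $|\det H|\le|\det(H-i\xi I)|$. Lemmas 1 and 2 with $\xi$ small, followed by Markov's inequality, thus give

$$\Pi(\mathcal E)\le Ce^{-cm}\ \Longrightarrow\ \text{w.o.p. no admissible stationary point lies in }\mathcal E.\tag{10}$$

**Lemma 3:** *(Gaussian domination) The total mass of $\Pi$ is at most $Cm^2$. For fixed $\eta>0$ and every Borel set $\mathcal H$,*

$$\Pi\{\Delta>\eta\}\le Cm^2e^{-c_0\eta^3m},\qquad\Pi\{h\in\mathcal H\}\le Cm^2\Big(\mathbb P[\operatorname{dist}(g,\mathcal H)\le\eta]+e^{-c\eta^3m}\Big).$$

*Proof:* Let $h_*:=v-a_*\Sigma z$, so that $\|h-h_*\|\le\Lambda\Delta$. All three claims follow from

$$\sum_{\mathcal F}\int\psi(v)e^{M(a_*)}\mathbf 1\{h_*\in\mathcal H\}\,dz\,ds\,d\nu\le Cm^2\,\mathbb P[\operatorname{dist}(g,\mathcal H)\le C/m],\tag{11}$$

where the integrals run over admissible points of $\Omega_{\mathcal F}$.

To prove (11), round $a_*$ up to $a\in\mathbb Z/m$. This lowers $M$ by at most $C$. Since $v^Tz=s$,

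$$\psi(v)e^{M(a)}=\psi(v-a\Sigma z)\prod_k(a\bar\gamma_k-s).$$

Let $\tilde\Sigma:=\Sigma+(\lambda_2-1)z_oz_o^T\succeq\lambda_2I$. For $\beta\in\mathbb Z/m$ define

$$\Phi_{a,\beta}(z,s,\nu):=sz+\nu-a\tilde\Sigma z+\beta z_o=v-a\Sigma z+[\beta-a(\lambda_2-1)\alpha]z_o.$$

Of the two grid neighbors $\beta$ of $a(\lambda_2-1)\alpha$, choose one that makes the cross term in the Gaussian exponent favorable. Then $\psi(v-a\Sigma z)\le C\psi(\Phi_{a,\beta})$ and $\|\Phi_{a,\beta}-h_*\|\le C/m$. Only $Cm^2$ pairs $(a,\beta)$ occur.

For a fixed pair, $\Phi_{a,\beta}$ is injective on $\{s<a\lambda_2\}$, *simultaneously over all faces*. Indeed, suppose $(z,s,\nu)$ and $(z',s',\nu')$ have the same image. Take the inner product of the difference with $z-z'$. Since $(\nu-\nu')^T(z-z')=-\nu^Tz'-\nu'^Tz\le0$, this gives

$$0\le\Big(\frac{s+s'}2-a\lambda_2\Big)\|z-z'\|^2.$$

Hence $z=z'$, and then $s=s'$ and $\nu=\nu'$.

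The Jacobian of $\Phi_{a,\beta}$ is the determinant of the compression of $a\tilde\Sigma-sI$ to $T$. It is at least $\prod_k(a\bar\gamma_k-s)$, because the compression of $\tilde\Sigma$ dominates both $\Gamma$ and $\lambda_2I$. Changing variables for each pair $(a,\beta)$ proves (11). ∎

For admissible $v\in\Omega_{\mathcal F}$, the relations $\Sigma z_o=z_o$ and $\nu^Tz_o\ge0$ give $h^Tz_o\ge(s-1/\tau)\alpha$. Thus

$$s-1/\tau\le|h^Tz_o|/\sqrt\varepsilon.\tag{12}$$

**Lemma 4:** *W.o.p. every admissible stationary point is a strict local minimizer.*

*Proof:* By Lemma 1, almost surely each multiplier $\nu$ lies in the relative interior of $K^*\cap\mathcal L^\perp$. By the second-order sufficient condition, it remains to show that $X^TX\succ s^2I$ when $p\ge1$.

Fix a small $\eta$. By Lemma 3 and (10), attention can be confined to $\Delta\le\eta$ and $|h^Tz_o|\le\eta$. Then $\lambda_0:=s/a_*$ satisfies $c\le\lambda_0\le1+C\eta$, by (12). Define

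$$D(\lambda):=\frac{s^2}\lambda+\frac1m\sum_k\frac{\bar\gamma_k}{\bar\gamma_k-\lambda}.$$

Equality in (9) says that the second term equals $a_*^2(t-\lambda_0)$ at $\lambda_0$. Hence

$$D(\lambda_0)=a_*^2t\le(1+\eta)^2,\qquad D'(\lambda_0)\le-a_*^2+a_*^2\,\frac{t-\lambda_0}{\lambda_2-\lambda_0}\le-\varepsilon a_*^2.$$

On $[\lambda_0,\lambda_0+\varepsilon/2]$, (5) gives $\gamma_k-\lambda\ge\varepsilon/4$. Since $p\le3m$, also $|D''|\le C$ there. For $\eta$ small enough, some $\lambda$ in this interval therefore has $D(\lambda)\le1-c$. Replacing $\bar\gamma_1$ by $\gamma_1$ changes $D$ by $O(1/m)$.

In the eigenbasis of $\Gamma$, the Cauchy–Schwarz inequality gives, for unit $w$,

$$\frac{|g_2^Tw|}{\sqrt m}+s\|\Gamma^{-1/2}w\|\le\Big(\frac{s^2}\lambda+\frac1m\sum_k\frac{\gamma_k\,g_{2,k}^2}{\gamma_k-\lambda}\Big)^{1/2}.$$

The right side is at most $1-c$ w.o.p., whereas $\|g_1\|/\sqrt m$ concentrates at $1$. Apply (3) to $X=G\Gamma^{1/2}/\sqrt m$ to get $\mathbb P[X^TX\not\succ s^2I]\le Ce^{-cm}$.

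By Lemmas 1–3 and Cauchy–Schwarz, the expected number of offending points is at most $Cm^2e^{C\xi m+o(m)-cm}$. Choose $\xi$ small. ∎

## IV. GLOBAL OPTIMALITY AND EXACT PERFORMANCE

### A. An Equivalent Convex Program

Let $\mathcal D:=\{Pz:z\in K,\ \|z\|\le1\}$, a compact convex set containing $0$. Because $z_o\in K$, every $w\in\mathcal D$ lifts to the point $w+\sqrt{1-\|w\|^2}\,z_o$ of $K\cap\mathbb S$. Consider

$$V(h):=\min_{w\in\mathcal D}\ \sqrt{1+w^TQw}+h^Tw,\tag{13}$$

with minimizer $w(h)$. Define the deterministic numbers

$$\bar V:=\mathbb EV(g),\qquad\bar F:=1+\mathbb E\,w(g)^TQw(g).$$

Suppose $\lambda_2\ge1+\varepsilon$, which holds whenever $\mathcal B_\varepsilon\ne\emptyset$. The Hessian in (13) dominates $Q/\Lambda^{3/2}$, so the cost is $c$-strongly convex on $\mathcal D$. Thus $w(\cdot)$ is $C$-Lipschitz, and $V(\cdot)$ is $1$-Lipschitz. In particular, $V(g)$ and Lipschitz functions of $w(g)$ lie within any fixed distance of their means w.o.p.

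**Lemma 5:** *Let $\lambda_2\ge1+\varepsilon$, let $\eta\in(0,1)$, and let $\phi$ be $1$-Lipschitz on $\mathcal D$.*

*(a) W.o.p. all $z\in K\cap\mathbb S$ satisfy $s\ge\bar V-\eta$. Those with $|\phi(Pz)-\mathbb E\phi(w(g))|\ge\eta$ satisfy $s\ge\bar V+c\eta^2$.*

*(b) $\Pi\{s>\bar V+\eta\}\le Ce^{-cm}$. Hence, w.o.p., all admissible stationary points satisfy $s\le\bar V+\eta$.*

*Proof:* (a) By (3), it suffices to bound $\tau\|g_1\|/\sqrt m+g^Tz$ from below. For any fixed $\eta'>0$, concentration and strong convexity show that w.o.p., for all $z\in K\cap\mathbb S$, it is at least

$$\bar V-C\eta'+c\|Pz-w(g)\|^2.$$

Also, $\phi(w(g))$ is within $\eta/2$ of its mean w.o.p. Take $\eta'$ to be a small multiple of $\eta^2$.

(b) The convex function $z'\mapsto\sqrt{1+z'^TQz'}+h^Tz'$ has value $s$ and gradient $\nu+(s-1/\tau)z$ at $z$. For $z'\in K$ with $\|z'\|\le1$, (12) gives

$$[\nu+(s-1/\tau)z]^T(z'-z)=\nu^Tz'-(s-1/\tau)(1-z^Tz')\ge-2|h^Tz_o|/\sqrt\varepsilon.$$

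Therefore $s\le V(h)+3|h^Tz_o|/\sqrt\varepsilon$. The right side is a Lipschitz function of $h$, whose value at $g$ concentrates at $\bar V$. Lemma 3 and (10) finish the proof. ∎

### B. Main Results

Let $\mathcal X_+:=\{x\in\mathcal X:1+x^Tx_o\ge0\}$.

**Proposition 1:** *(Global optimality) Under (as1) and (as2), the following holds w.o.p. Every stationary point $\hat x\in\mathcal B_\varepsilon$ with $f(\hat x)\ge\varepsilon$ is the unique minimizer of $f$ over $\mathcal X_+$. If in addition*

$$\|\hat x-x_o\|^2\le(1-\varepsilon)(1+\|\hat x\|^2),\tag{14}$$

*then $\hat x$ is the unique minimizer over $\mathcal X$.*

*Proof:* Assume $\mathcal B_\varepsilon\neq\emptyset$. For $1<\ell<\lambda_2$, the cone $\{z:z_o^Tz>0,\ z^T\Sigma z\le\ell\|z\|^2\}$ is generated by the ellipsoid

$$\{z_o+w:\ w\perp z_o,\ w^T(\Sigma-\ell I)w\le\ell-1\}.$$

These ellipsoids increase strictly with $\ell$. Inserting a polytope between two of them produces a deterministic polytope $\mathcal X'\ni x_o$ with

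$$\mathcal X\cap\mathcal B_{\varepsilon/2}\subseteq\mathcal X'\subseteq\mathcal X\cap\mathcal B_{\varepsilon/4}.\tag{15}$$

The constants in Lemma 4 do not depend on the polytope. So, w.o.p., every stationary point of $f$ on $\mathcal X'$ with $f\ge\varepsilon$ is a strict local minimizer. The point $\hat x$ is one of them.

A mountain-pass argument now shows that $\hat x$ is the unique minimizer on $\mathcal X'$. Otherwise, choose a minimizer $x'\ne\hat x$. By compactness there is a least level $\ell\ge\varepsilon$ at which $\hat x$ and $x'$ share a connected component $\mathcal Z$ of $\{x\in\mathcal X':f\le\ell\}$. A strict local minimizer at level $\ell$ is isolated in this sublevel set. Hence $\mathcal Z$ contains no stationary point at level $\ell$.

A projected gradient step of small size is continuous, fixes stationary points, and strictly decreases $f$ elsewhere. It maps $\mathcal Z$ to a compact connected set that contains $\hat x$ and $x'$ and on which $f<\ell$. This contradicts the choice of $\ell$.

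Next let $x\in\mathcal X$ satisfy $f(x)\le f(\hat x)$, and write $z=z(x)$, $\hat z=z(\hat x)$, and $\hat\alpha=z_o^T\hat z$. Apply Lemma 5(a) with a small $\eta$ to the functions $w^TQw/(2\Lambda)$, $\|w\|$, and $w_{n+1}$. Apply Lemma 5(b) with accuracy below $c\eta^2$. Each of the three functions then differs by at most $2\eta$ between $Pz$ and $P\hat z$. In particular,

$$|\bar f(x)-\bar f(\hat x)|\le C\eta,\qquad\big||\alpha|-\hat\alpha\big|\le C\eta.$$

If $\alpha\ge0$, then $x\in\mathcal B_{\varepsilon/2}$, and so $x=\hat x$. If $\alpha<0$, then

$$z_{n+1}\le\hat z_{n+1}-2\hat\alpha z_{o,n+1}+C\eta=\frac{\|\hat x-x_o\|^2-1-\|\hat x\|^2}{(1+\|x_o\|^2)\sqrt{1+\|\hat x\|^2}}+C\eta.$$

Under (14) this is negative for small $\eta$, which contradicts $z_{n+1}>0$. ∎

**Remark 1:** *(On the hypotheses)* For white $R$ and $n\ge2$, membership in $\mathcal B_\varepsilon$ implies (14). Points with $f<\varepsilon$ are $\varepsilon$-optimal anyway, and an under-determined system can have a continuum of exact fits. The level $\lambda_2$ cannot be raised. For $n=1$, $x_o\ne0$, and a large interval $\mathcal X$, the leading right singular vector of $B$ gives a maximizer of $f$ with $\bar f\le\lambda_2$. It satisfies $1+xx_o>0$ with probability tending to $1/2$.

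The convex program also determines when the point of Proposition 1 exists, and how accurate it is.

**Proposition 2:** *(Exact performance) Assume (as1), (as2), $\bar V\ge\varepsilon$, and $\bar F\le(1-\varepsilon)\lambda_2$. Fix $\eta>0$ and a $1$-Lipschitz $\phi$. W.o.p., $f$ has a unique minimizer $\hat x$ over $\mathcal X_+$. It is a stationary point of (1) in $\mathcal B_{\varepsilon/2}$, and*

$$\big|\sqrt{f(\hat x)}-\bar V\big|\le\eta,\qquad\big|\phi(Pz(\hat x))-\mathbb E\phi(w(g))\big|\le\eta,\qquad\min_{\mathcal X}\sqrt f\ge\bar V-\eta.$$

*Proof:* Take $\mathcal X'$ as in (15). By concentration, the lift of $w(g)$ lies in the cone of $\mathcal X'$ w.o.p. The programs (13) for $\mathcal X$ and $\mathcal X'$ then have equal values. Both values concentrate, so their means differ by $o(1)$.

Let $\hat x$ minimize $f$ over $\mathcal X'$, and fix a small $\eta'$. Lemma 5(a) for $\mathcal X$ gives $\min_{\mathcal X}\sqrt f\ge\bar V-\eta'\ge\varepsilon/2$. Lemma 5(b) for $\mathcal X'$, with margin $\varepsilon^2/4$, gives $\sqrt{f(\hat x)}\le\bar V+2\eta'$.

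For $\eta'$ small enough, Lemma 5(a) now yields the claim on $\phi$, and also $|\bar f(\hat x)-\bar F|\le\varepsilon/4$. So $\hat x$ is interior to $\mathcal B_{\varepsilon/2}$, and is stationary for $\mathcal X$. Proposition 1 gives uniqueness. ∎

Since $Pz(\hat x)$ determines $\hat x$, the formula covers the usual error measures. For instance, $\phi=\|\cdot\|$ gives the sine of the angle between the fitted and true hyperplanes.

## V. SAMPLE SIZE AND ALTERNATING DESCENT

### A. An Explicit Sample Size

Let $\delta$ be the statistical dimension of $R^{1/2}\operatorname{cone}(\mathcal X-x_o)$, that is, the expected squared norm of the projection of a standard Gaussian vector onto this cone. For the $\ell_1$ ball with $\mu=\|x_o\|_1$, it locates the phase transition of noiseless basis pursuit [20].

**Proposition 3:** *(Sufficient sample size) Assume (as1), (as2), and $\rho:=\sqrt{\delta/m}\le\kappa/(1+\kappa)-\varepsilon$. Then Proposition 2 applies with a smaller margin. For fixed $\eta>0$, w.o.p. its point $\hat x$ is the unique global solution of (1), $f(\hat x)\ge c$, and*

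$$\frac{\|\hat x-x_o\|^2}{1+\|\hat x\|^2}\le\frac{(1+\kappa)\rho^2}{\kappa^2-\kappa(1+\kappa)\rho^2}+\eta.\tag{16}$$

*Proof:* Let $b:=\max\{-g^Tw:w\in PK,\ w^TQw\le1\}$. The cone $Q^{1/2}PK$ is isometric to $R^{1/2}\operatorname{cone}(\mathcal X-x_o)$, and $\Sigma\preceq(1+1/\kappa)Q$ on $z_o^\perp$. The Sudakov–Fernique inequality gives $\mathbb Eb\le\bar b:=\rho\sqrt{1+1/\kappa}$. The variable $b$ concentrates because $\kappa\ge\varepsilon$. By hypothesis, $1-\bar b^2\ge(1+\kappa)^{-1}+\varepsilon$.

Put $q:=\|Q^{1/2}w(g)\|$. The optimality condition of (13) in the direction of $0$ gives $q^2/\sqrt{1+q^2}\le bq$. For $b<1$, it follows that

$$1+q^2\le\frac1{1-b^2},\qquad V(g)\ge\sqrt{1+q^2}-bq\ge\sqrt{1-b^2}.$$

By concentration, $\bar V\ge c$ and $\bar F\le(1-\bar b^2)^{-1}+o(1)\le1+\kappa-c$. Proposition 2 and (2) give (16), as well as (14) with a smaller margin. Proposition 1 gives global optimality. ∎

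**Remark 2:** *(Relation to spiked covariance models)* For white $R$, $x_o=0$, and an inactive constraint, one has $\delta=n$. The threshold on $\rho$ and the bound (16) then equal the known phase transition and eigenvector error for a negative spike [21].

### B. Convergence to the Global Optimum

Let $J(x,E):=\|y-(A+E)x\|^2+\|E\|_F^2$. The constrained form of the alternating descent in [1] starts from $E(0)=0$ and iterates

$$x(i)\in\arg\min_{x\in\mathcal X}J(x,E(i)),\qquad E(i+1)=E_{x(i)},\qquad E_x:=\frac{(y-Ax)x^T}{1+\|x\|^2}.$$

To cover radii $\mu>\|x_o\|_1$, define the localized dimension

$$\delta_{\rm loc}:=\kappa^{-1}\Big(\mathbb E\max\{g_2^TQ^{1/2}w:\ w\in\mathcal D,\ w^TQw\le\kappa\}\Big)^2\le\delta.$$

For any $\ell_1$ ball containing $x_o$, the bound $\|z\|_1\le1+\mu$ gives $\delta_{\rm loc}\le2\Lambda(1+\mu)^2\log(2n+2)/\kappa$.

**Proposition 4:** *(Global convergence) Assume (as1), (as2), and*

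$$\sqrt{\delta_{\rm loc}/m}\le1-\sqrt{\frac{1+\|x_o\|^2}{1+\kappa}}-\varepsilon.\tag{17}$$

*Fix $\eta>0$. W.o.p., either $f(x(i))<\eta$ eventually, or $x(i)$ converges to the unique global solution of (1). If (17) holds with $\delta$ in place of $\delta_{\rm loc}$, the latter conclusion holds w.o.p.*

*Proof:* The function $J(\cdot,E_x)/(m\sigma^2)$ majorizes $f$ and touches it at $x$. So $f(x(i))$ is nonincreasing. Let $\bar x$ be a limit point. Passing to the limit in $m\sigma^2f(x(i+1))\le J(x,E_{x(i)})$ shows that $\bar x$ minimizes $J(\cdot,E_{\bar x})$ over $\mathcal X$. Hence $\bar x$ is stationary.

Write $\rho:=\sqrt{\delta_{\rm loc}/m}$ and fix a small $\eta'$. The set $\mathcal D$ is convex and contains $0$. As in the preceding proof, w.o.p. all $w\in\mathcal D$ therefore satisfy

$$-g^Tw\le b\max\{\|Q^{1/2}w\|,\sqrt\kappa\},\qquad b:=\rho\sqrt{1+1/\kappa}+\eta'.$$

By (17), $b^2<\kappa/(1+\kappa)$, so $\sqrt{1+q^2}-bq$ increases for $q\ge\sqrt\kappa$. By (3), w.o.p. every feasible $x$ with $\bar f(x)\ge1+\kappa-\eta'$ obeys

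$$\sqrt{f(x)}\ge(1-\rho)\sqrt{1+\kappa}-C\eta'\ge\sqrt{1+\|x_o\|^2}+\varepsilon/2.$$

On the other hand, $x_o$ is feasible for the initial Lasso step. So, w.o.p.,

$$\sqrt{f(x(0))}\le\frac{\|y-Ax_o\|}{\sigma\sqrt m}\le\sqrt{1+\|x_o\|^2}+\varepsilon/4.$$

Thus every feasible $x$ with $f(x)\le f(x(0))$ has $\bar f(x)<1+\kappa-\eta'$. By (2), it satisfies (14) with margin $\eta'/\Lambda$. It follows that $1+x^Tx_o>0$, that $x\in\mathcal B_{\eta'/\Lambda}$, and that $\|x\|\le C$.

If the limiting cost is at least $\eta$, Proposition 1 identifies every limit point with the unique global minimizer. Compactness then gives convergence. If (17) holds with $\delta$, Proposition 3 gives $\min_{\mathcal X}f\ge c$, and one may take $\eta<c$. ∎

### C. Number of Iterations

Consider finally the proportional regime.

**(as3)** *$\mathcal X=\{\|x\|_1\le\mu\}$, $n\le\Lambda m$, and $1/\Lambda\le\mu/\sqrt m\le\Lambda$.*

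An iteration bound requires control of approximately stationary points. For smooth spin-glass landscapes, Huang and Sellke [19] obtain such control from Kac–Rice estimates. Here the boundaries of the faces must also be handled.

**Lemma 6:** *Assume (as1)–(as3). For every $\eta>0$ there is $r_0=r_0(\varepsilon,\Lambda,\eta)>0$ such that, w.o.p., every admissible $z\in K\cap\mathbb S$ with $\operatorname{dist}(B^Tu-sz,\,K^*\cap z^\perp)\le r_0$ satisfies $s\le\bar V+\eta$.*

*Proof:* Choose the constants $\xi,r_3,r_2,r,r_0$ in this order, each small given its predecessors. Let $r_1:=Cr/\xi$, and define $\pi_{\mathcal F}$ and $\Pi$ with margin $\varepsilon/2$. Let $\mathcal A_{\mathcal F}$ be the $r_1$-neighborhood of

$$\{v\in\Omega_{\mathcal F}:\ v\text{ is admissible with margin }\varepsilon,\ s>\bar V+\eta,\ \|v\|\le C\}.\tag{18}$$

On $\mathbb S^{m-1}\times(\mathcal L\cap\mathbb S)$ let $Y:=u^TBz$, with Riemannian Hessian $H_Y$. Let $v$ be $Yz$ plus the $\mathcal L^\perp$-component of $B^Tu$. With $\mathrm{vol}_r$ the volume of a ball of radius $r$ in dimension $N+p\le Cm$, set

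$$I_{\mathcal F}:=\frac1{\mathrm{vol}_r}\int|\det(H_Y-i\xi I)|\ \mathbf 1\{\|\nabla Y\|\le r,\ Y>0,\ v\in\mathcal A_{\mathcal F}\}\,du\,dz.$$

*Step 1.* W.o.p. $\|B\|\le C$, which bounds the first three derivatives of $Y$. Suppose a violating point exists in $\operatorname{relint}\mathcal F$. In its tangent space consider the ellipsoid $\{e:\|(H_Y-i\xi I)e\|\le(1-\xi)r\}$. Its radius is at most $r/\xi$, and its volume is $(1-\xi)^{N+p}\mathrm{vol}_r/|\det(H_Y-i\xi I)|$.

On its image under the exponential map, $Y>0$, $v\in\mathcal A_{\mathcal F}$, and

$$\|\nabla Y\|\le r_0+(1-\xi)r+Cr^2/\xi^2\le r.$$

The determinant and the volume element change there by factors at most $e^{Crm/\xi^2}$. Hence $I_{\mathcal F}\ge e^{-C\xi m}$.

*Step 2.* Fix $(u,z)$, and condition on $B^Tu$ and on $(I-uu^T)Bz$, with $\|\nabla Y\|\le r$. Then $H_Y$ is within $Cr$ in norm of a matrix distributed as $H$. The density of $(I-uu^T)Bz$ is largest at zero, and that of $B^Tu$ is at most $e^{Crm}\psi(v)$. Lemma 2 therefore gives

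$$\mathbb EI_{\mathcal F}\le e^{C\xi m+o(m)}\int_{\mathcal A_{\mathcal F}}\pi_{\mathcal F}(v)\,dv.$$

*Step 3.* There is $C_1\le C$ such that every $\Omega_{\mathcal F}$ contains the cube

$$\{C_1e_{n+1}+v:\ \|v\|_\infty\le m^{-1/2}\},\tag{19}$$

where $e_{n+1}$ is the last coordinate vector. For $\mathcal F=K$ this is immediate from (as3). Otherwise, after changing signs, $\mathcal F$ corresponds to a nonempty support $S$ with positive entries. With $e:=(-\mathbf 1_S,\mu)$ and $\lambda(v):=e^Tv/\|e\|^2$,

$$\Omega_{\mathcal F}=\{v:\ \lambda(v)\ge0,\ \ v_j\ge-\lambda(v)\ (j\in S),\ \ |v_j|\le\lambda(v)\ (j\le n,\ j\notin S)\}.$$

On the cube, $\lambda\ge C_1\mu/(n+\mu^2)-2m^{-1/2}$. This exceeds $m^{-1/2}$ for large $C_1$, which proves the inclusion.

Let $d:=r_3C_1e_{n+1}+r_2g_2/\sqrt m$. Given $v\in\mathcal A_{\mathcal F}$, choose $v_0$ in the set (18) within $r_1$ of $v$. By the Gaussian shift inequality for symmetric sets, the event $\|v-v_0+r_2g_2/\sqrt m\|_\infty\le r_3/\sqrt m$ has probability at least

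$$e^{-mr_1^2/(2r_2^2)}\ \mathbb P[|g_{2,1}|\le r_3/r_2]^{n+1}\ge e^{-\xi m}.$$

On this event, (19) shows that $v+d$ lies in the convex cone $\Omega_{\mathcal F}$, within $Cr_3$ of $v_0$. So $v+d$ is admissible with margin $\varepsilon/2$ and has $s>\bar V+\eta/2$.

The $\gamma_k$ are Lipschitz in $z$, and $M/m$ is strongly concave in $a$ and Lipschitz in $(a,z,s)$. Thus $m^{-1}\log\pi_{\mathcal F}$ has a uniform modulus of continuity on bounded admissible points. For small $r_3$, this gives $\pi_{\mathcal F}(v)\le e^{\xi m}\pi_{\mathcal F}(v+d)$ on the same event. The law of $d$ does not depend on $v$, so integration yields

$$\sum_{\mathcal F}\int_{\mathcal A_{\mathcal F}}\pi_{\mathcal F}\le e^{2\xi m}\,\Pi\{s>\bar V+\eta/2\}.$$

Combine the three steps with Markov's inequality and Lemma 5(b), and take $\xi$ small. ∎

**Proposition 5:** *(Dimension-free iteration count) Assume (as1)–(as3) and (17). For every $\eta>0$ there is $i_0=i_0(\varepsilon,\Lambda,\eta)$ such that $f(x(i_0))\le\min_{\mathcal X}f+\eta$ w.o.p.*

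*Proof:* Work on the events of the preceding proofs, where $\|B\|\le C$. A constant $C_2$ then bounds the curvature of $f$ and of its majorants. For $x=x(i)$, let $x^+$ be the projection of $x-\nabla f(x)/C_2$ onto $\mathcal X$. Evaluating the majorant at $x^+$ gives

$$\max\{f(x(i+1)),\,f(x^+)\}\le f(x)-C_2\|x^+-x\|^2/2.$$

So one of the first $C/r^2$ iterates has $\|x^+-x\|\le r$, and hence $f(x)\le f(x^+)+Cr$. If $f(x^+)\le\eta/2$, the claim follows for small $r$.

Otherwise, by the proof of Proposition 4, $x^+$ is bounded and admissible with a margin depending only on $\varepsilon,\Lambda,\eta$. The vector $n_+:=\nabla f(x)+C_2(x^+-x)$ is within $Cr$ of $\nabla f(x^+)$, and $(n_+,-n_+^Tx^+)\in K^*\cap z(x^+)^\perp$. By homogeneity, the gradient of $\|Bz\|^2/\|z\|^2$ at $(x^+,1)$ is $(\nabla f(x^+),-\nabla f(x^+)^Tx^+)$. Hence Lemma 6 applies to $z(x^+)$ once $r$ is small.

For any fixed $\eta'$, Lemmas 6 and 5(a) now give $\sqrt{f(x^+)}\le\bar V+\eta'\le\min_{\mathcal X}\sqrt f+2\eta'$. Choose $\eta'$, and then $r$, small. ∎

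## VI. CONCLUDING REMARKS

For Gaussian EIV models, constrained S-TLS has no spurious stationary points of nonvanishing cost inside the population basin, whatever the dimension and the polytope containing the true vector. Its performance there is that of the convex program (13). Under condition (17) with $\delta$, alternating descent reaches the exact global optimum, so branch-and-bound is unnecessary. The required ratio $m/\delta$ approaches one as the SNR grows, although the probability bounds are for fixed SNR and their constants are not explicit.

The results do not cover the penalized form of S-TLS, constraint sets that exclude $x_o$, or non-Gaussian and structured perturbations. Stationary points outside the basin are not classified. The iteration bound concerns fixed accuracy in the proportional regime, and a dimension-free linear rate to the exact optimum remains open.
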